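# Statistical Limits of Component Inference in Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank allocation methods for low-rank adaptation (LoRA) keep or remove rank-one components according to a score. Gao and Tan recently proposed to test the limiting value of this score, using a root-$t$ central limit theorem for its average along the training trajectory. Their theory needs an isolated limit, but an adapter has a continuum of factorizations with different scores. We ask how accurately the limiting score can be estimated at all. For Adam with step sizes $\gamma_0t^{-\kappa}$, $1/2<\kappa<1$, on every LoRA problem that is nondegenerate apart from this symmetry, we prove that root-$t$ estimation is possible if and only if $\kappa\ge2/3$. For smaller $\kappa$ the optimal rate is $t^{-(3\kappa-1)/2}$, even for estimators that know the data distribution. The cause is a higher-order diffusion across factorizations, which we show is never degenerate. For almost all hyperparameters the running average is slower still, with exact rate $t^{-(2\kappa-1)}$ when $\kappa<3/4$. Finally, we construct a Student test from the scalar score trajectory. It is asymptotically valid for every $\kappa$ and attains the optimal rate for $\kappa\le2/3$.

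## 1 Introduction

LoRA [9] adapts a pretrained weight matrix by adding a product $BA=\sum_{j=1}^r b_ja_j^\top$. Adaptive methods such as AdaLoRA [21] distribute a rank budget by scoring rank-one summands and deleting the weakest. Gao and Tan [7] turned this into a statistical problem. They define the population score of a component as the limit $s^\star$ of $s_t=\|a_j(t)\|^2\|b_j(t)\|^2$ during training, estimate it by the running average, and test whether it exceeds a threshold.

The loss, however, determines only $BA$. The factors $(BP,P^{-1}A)$ give the same model for every invertible $P$, but in general not the same scores. Hence the positive definite Hessian assumed for Adam in [7] never occurs at a nonzero LoRA solution. Moreover, $s^\star$ is a property of the run, and it depends on mini-batches that have not yet been drawn. This raises a question that precedes the choice of a test:

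*How well does the training history up to time $t$ determine the limiting score of a component?*

One might expect the symmetry to be harmless, since every stochastic gradient is exactly orthogonal to the set of equivalent factorizations. We show that it is not, and we determine its cost.

### 1.1 Overview: Optimal Inference for Component Scores

Let $\gamma_t=\gamma_0t^{-\kappa}$. The error of a trajectory average of the score has three parts:

- the classical fluctuation, of order $t^{-1/2}$;
- a drift across factorizations, of order $\sum_{k\ge t}\gamma_k^2\asymp t^{-(2\kappa-1)}$;
- a diffusion across factorizations, of order $(\sum_{k\ge t}\gamma_k^3)^{1/2}\asymp t^{-(3\kappa-1)/2}$.

Suitable weights remove the drift. Nothing removes the diffusion that takes place after time $t$. For Adam, we obtain the following rates. The first row holds for almost all hyperparameters and the others for all.

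| | $\frac12<\kappa<\frac23$ | $\frac23\le\kappa<\frac34$ | $\frac34\le\kappa<1$ |
|---|---|---|---|
| Running average | $t^{-(2\kappa-1)}$ | $t^{-(2\kappa-1)}$ | $t^{-1/2}$, biased at $\frac34$ |
| Estimator of Section 4.2 | $t^{-(3\kappa-1)/2}$, optimal | $t^{-1/2}$ | $t^{-1/2}$ |
| Root-$t$ estimation | impossible | possible | possible |

At the exponent $\kappa=0.51$ used in [7], the running average along Adam converges at rate $t^{-0.02}$, and the optimal rate is $t^{-0.265}$.

### 1.2 Related Literature and Contributions

The classical central limit theory for averaging [17], and its counterparts for Adam [2, 3, 7], concern isolated limits. Dereich and Kassing [5] allow a manifold of minimizers. For $\kappa>3/4$ they find the law of the displacement of the averaged iterate normal to the manifold. They do not determine the motion along it, which is what changes a score.

For small constant steps, that motion is described by Katzenberger's reduction [10], developed for SGD in [14] and for Adam in [13]. Our drift is the analogue of theirs, and our change of coordinates is a second-order version of their limit map. When the noise has no tangential part, these limiting equations are deterministic, so the diffusion studied here lies beyond them. A diffusion coefficient cubic in the step size was derived by Pashakhanloo and Koulakov [16], using an SDE approximation of SGD on a linear autoencoder. That is the closest precedent for the mechanism.

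We use the symmetry identities of [12] and the noise-induced balancing of factors found in [22]. The loss of conservation laws under momentum is studied in [15]. The dependence of optimization and of component importance on the factorization is discussed in [4, 11, 18]. Our test combines extrapolation, used for SGD in [6], with Student pivots in the manner of [19, 20].

Our contributions are as follows.

- For stochastic recursions without tangential noise, we prove a joint limit theorem for the normal and tangential errors, together with a lower bound for all estimators (Theorem 1).
- For Adam on LoRA, we prove that the tangential diffusion is positive definite at every factorization. We also prove that the drift moves every score for almost all hyperparameters (Theorem 2).
- We deduce the threshold $2/3$, the optimal rate below it, and the exact rate of the running average (Theorems 3 and 4).
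- We give a valid test that uses only the score trajectory and allows data-dependent thresholds (Theorem 4).

### 1.3 Organization and Notation

Section 2 states the problem, Section 3 develops the asymptotic theory, and Section 4 applies it to scores. Section 5 discusses limitations. Complete proofs are in the appendices.

Throughout, $\kappa\in(1/2,1)$ and
$$\eta=2\kappa-1,\qquad \nu=\lfloor 1/(2\eta)\rfloor,\qquad \rho_t=t^{-(3\kappa-1)/2},\qquad \Gamma_t=\sum_{k\ge t}\gamma_k^2 .$$
The mini-batches $\zeta_t$ are i.i.d. and independent of the initial state $z_1$, and $\mathcal F_t=\sigma(z_1,\zeta_1,\dots,\zeta_{t-1})$. We write $\partial$ and $\partial^2$ for first and second differentials, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\Phi$ for the standard normal distribution function. Squares, roots and quotients of vectors are entrywise. Convergence *stably on* an event $\mathcal E$ means convergence in distribution under $\mathbb P(\cdot\mid\mathcal E)$, jointly with any fixed $\mathcal F_\infty$-measurable variable.

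## 2 Component Scores as an Estimation Problem

### 2.1 Low-Rank Adaptation and Its Factorizations

Let $x=(B_\ell,A_\ell)_{\ell=1}^L$, with $B_\ell\in\mathbb R^{n\times r}$, $A_\ell\in\mathbb R^{r\times n}$ and $2\le r<n$. The mini-batch loss $\mathcal L(x;\zeta)$ depends on $x$ through the products $B_\ell A_\ell$, and $f=\mathbb E\mathcal L(\cdot;\zeta)$. For a tuple $X=(X_\ell)$ of $r\times r$ matrices, define the linear operator
$$T_Xx=(B_\ell X_\ell,\,-X_\ell A_\ell)_{\ell=1}^L .$$
Invariance under $(B_\ell,A_\ell)\mapsto(B_\ell P_\ell,P_\ell^{-1}A_\ell)$ gives
$$\nabla\mathcal L(x;\zeta)^\top T_Xx=0\qquad\text{for all }x,\zeta,X. \tag{1}$$
Let $\mathcal N_x$ be the orthogonal complement of $\{T_Xx\}_X$.

**Assumption 1.**

- **(L1) Smooth mini-batch loss.** $\mathcal L$ averages the losses of a fixed number, at least two, of i.i.d. samples. Each sample loss is a $C^\infty$ function of the products, and each derivative is locally bounded uniformly over samples.
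- **(L2) Nondegenerate minimum.** $f$ has a local minimizer $x^\circ$ whose factors have rank $r$, and $\nabla^2f(x^\circ)$ is positive definite on $\mathcal N_{x^\circ}$.
- **(L3) Nondegenerate noise.** The covariance of $\nabla\mathcal L(x^\circ;\zeta)$ is positive definite on $\mathcal N_{x^\circ}$.

**Remarks.** By (1), conditions (L2) and (L3) say that the Hessian and the covariance have the largest rank the symmetry permits. An example is the sample loss $\frac12\|BA-W-Z\|^2$, where $W$ has rank $r$ and $Z$ is bounded and centered with nonsingular covariance.

Put $W_\ell=B_\ell^\circ A_\ell^\circ$, and let $\mathcal X=\{x:B_\ell A_\ell=W_\ell\text{ for all }\ell\}$. This is the $GL(r)^L$-orbit of $x^\circ$. It is a closed analytic manifold with $2^L$ connected components and tangent spaces $\{T_Xx\}_X$. The group acts linearly and preserves $\mathcal L$, so (L2) and (L3) hold at every point of $\mathcal X$.

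### 2.2 Statistical Formulation

We use Adam in the form studied in [7]. With $g_t=\nabla\mathcal L(x_t;\zeta_t)$,
$$m_{t+1}=m_t+\alpha\gamma_t(g_t-m_t),\qquad v_{t+1}=v_t+\beta\gamma_t(g_t^2-v_t),\qquad x_{t+1}=x_t-\frac{\gamma_tm_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}, \tag{2}$$
where $\alpha,\beta,\varepsilon>0$, $\beta\gamma_0\le1$ and $v_1\ge0$. Let $z_t=(x_t,m_t,v_t)$ and $q(x)=\mathbb E\nabla\mathcal L(x;\zeta)^2$, and set
$$\mathcal M=\{(x,0,q(x)):x\in\mathcal X\},\qquad \mathcal E=\{z_t\text{ converges to some }z^\star\in\mathcal M\}.$$
We assume $\mathbb P(\mathcal E)>0$ and state our results on $\mathcal E$. By Lemma 2, $\mathbb P(\mathcal E)$ is arbitrarily close to one if $z_1$ is close enough to a given point of $\mathcal M$ and $\gamma_0$ is small enough.

Fix a component $(\ell,j)$. Let $s(x)=\|a_j\|^2\|b_j\|^2$, where $b_j$ is column $j$ of $B_\ell$ and $a_j^\top$ is row $j$ of $A_\ell$. Write $s_t=s(x_t)$, $\bar s_t=t^{-1}\sum_{k\le t}s_k$, and $s^\star=\lim s_t$ on $\mathcal E$.

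An *estimator* is any $\mathcal F_t$-measurable variable $\hat s_t$. It may use every past mini-batch, the loss function, and the true data distribution.

## 3 Asymptotic Theory on a Manifold of Limits

### 3.1 General Stochastic Recursion

Consider a recursion $z_{t+1}=z_t+\gamma_tU(z_t,\zeta_t,\gamma_t)$ and a smooth embedded manifold $\mathcal M$, with $\mathcal E$ and $z^\star$ as above. Define
$$F=\mathbb E\,U(\cdot,\zeta,0),\qquad \Xi_\zeta=U(\cdot,\zeta,0)-F,\qquad R=\mathbb E\,\partial_\gamma U(\cdot,\zeta,0).$$

**Assumption 2.**

- **(A1) Smoothness.** $U$ is $C^\infty$ in $(z,\gamma)$ on a fixed neighborhood of $\mathcal M\times\{0\}$. It and its derivatives are locally bounded uniformly in $\zeta$.
- **(A2) Normal attraction.** $F=0$ on $\mathcal M$. For each $z\in\mathcal M$, the tangent space has a complement $E_z$ that is invariant under $J=\partial F(z)$, and $J|_{E_z}$ is Hurwitz.
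- **(A3) No tangential noise.** $\Xi_\zeta(z)\in E_z$ for all $z\in\mathcal M$ and all $\zeta$.

At $z\in\mathcal M$, let $\Pi$ be the projection onto the tangent space along $E_z$. Put
$$Q=\mathbb E\,\Xi_\zeta\Xi_\zeta^\top,\qquad \Sigma=\int_0^\infty e^{\theta J}Qe^{\theta J^\top}d\theta,$$
and let $Y\sim N(0,\Sigma)$ be independent of $\zeta$. The *drift* is the vector field on $\mathcal M$ given by
$$c=\Pi\left(\tfrac12\,\mathbb E\,\partial^2F[Y,Y]+R\right). \tag{3}$$
For a linear form $\varphi$ vanishing on $E_z$, let $N_\varphi$ be the unique symmetric bilinear form on $E_z$ satisfying
$$N_\varphi[J\delta,\delta']+N_\varphi[\delta,J\delta']=-\varphi\,\partial^2F[\delta,\delta']. \tag{4}$$
The *diffusion* is the quadratic form
$$V(\varphi)=\mathbb E\big(N_\varphi[Y,\Xi_\zeta]+\varphi\,\partial\Xi_\zeta\,Y\big)^2. \tag{5}$$
For a smooth real function $h$ on the state space, let $c^ih$ be the $i$-th derivative of $h|_{\mathcal M}$ along $c$, and put
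$$\sigma_h^2=\mathbb E\big(\partial h\,(J|_{E_z})^{-1}\Xi_\zeta\big)^2,\qquad \omega_h^2=V(\partial h\,\Pi).$$
Finally, for weights $w,\tilde w\in C^1[0,1]$, set $Iw(\theta)=\int_0^{\theta\wedge1}w$ and
$$\mu_i(w)=\int_0^1\frac{w(\theta)}{\theta^{i\eta}}\,d\theta,\qquad \langle w,\tilde w\rangle_1=\int_0^1w\tilde w,\qquad \langle w,\tilde w\rangle_2=\gamma_0^3\int_0^\infty\frac{Iw(\theta)\,I\tilde w(\theta)}{\theta^{3\kappa}}\,d\theta .$$

**Theorem 1 (Limit theory for the general recursion).** *Under Assumption 2, the following hold.*

*(a) On $\mathcal E$,*
$$\frac1t\sum_{k\le t}w\Big(\frac kt\Big)h(z_k)=\sum_{i=0}^{\nu}\frac{\mu_i(w)}{i!}\Big(\frac{-\gamma_0^2}{\eta\,t^{\eta}}\Big)^i(c^ih)(z^\star)+t^{-1/2}Z_t(w)+\rho_tZ'_t(w), \tag{6}$$
*where, jointly for any finitely many weights, $(Z_t,Z_t')\to(\sigma_h(z^\star)Z,\ \omega_h(z^\star)Z')$ stably on $\mathcal E$. Here $Z$ and $Z'$ are centered Gaussian families with covariances $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$, independent of each other and of $\mathcal F_\infty$.*

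*(b) Let $\mathcal E_h=\mathcal E\cap\{\omega_h(z^\star)>0\}$. For any estimators $\hat h_t$ and any $a>0$,*
$$\limsup_{t\to\infty}\mathbb P\big(\mathcal E_h,\ |\hat h_t-h(z^\star)|\le a\rho_t\big)\le\mathbb E\left[\mathbf 1_{\mathcal E_h}\left(2\Phi\Big(\frac{a\sqrt{3\kappa-1}}{\gamma_0^{3/2}\omega_h(z^\star)}\Big)-1\right)\right].$$

*(c) Suppose that $\mathcal M$ is analytic and $V$ is positive definite at every point. If $h$ is analytic on $\mathcal M$ and does not vanish identically on any connected component, then $h(z^\star)\ne0$ almost surely on $\mathcal E$.*

*Proof sketch.* In suitable coordinates, the tangential increment is $\gamma_t^2c$ plus a martingale difference of order $\gamma_t^{3/2}$. Composing with the flow of $c$ removes the drift. A martingale central limit theorem gives (a), its conditional version gives (b), and (c) follows from (b). See Appendix A.

### 3.2 Nondegeneracy for Adam

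Theorem 1 would leave the classical theory intact if $c$ and $V$ vanished. This is a real possibility, because the symmetry produces exact conservation laws for gradient flow [12]. The next theorem excludes it.

**Theorem 2 (Nondegeneracy for Adam on LoRA).** *Under Assumption 1, the recursion (2) satisfies Assumption 2. Moreover:*

*(a) For all $(\alpha,\beta,\varepsilon)$, the form $V$ is positive definite at every point of $\mathcal M$.*

*(b) For all $(\alpha,\beta,\varepsilon)$, almost surely on $\mathcal E$, $\sigma_s(z^\star)>0$ and $\omega_s(z^\star)>0$.*

*(c) For $(\alpha,\beta,\varepsilon)$ outside a Lebesgue null set that depends only on the loss and the data distribution, $(cs)(z^\star)\ne0$ almost surely on $\mathcal E$.*

*Proof sketch.* If $V$ vanishes in a direction $X$, momentum forces one bilinear form on $\mathcal N_x$ to be both symmetric and antisymmetric, and this gives $X=0$. For (c), analyticity reduces the claim to a limiting drift. Its flow brings every factorization into a fixed compact set. The score is unbounded, so that flow cannot conserve it. See Appendix B.

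### 3.3 Extensions with Weight Decay

The diffusion survives two forms of weight decay.

**Corollary 1.** *In each case below, Assumption 2 holds, $V$ is positive definite, and $\omega_s(z^\star)>0$ almost surely on $\mathcal E$.*

*(i) Assumption 1 holds, and the optimizer is AdamW with decay coefficient $\lambda\gamma_t$. That is, $-\lambda\gamma_t^2x_t$ is added to the last update in (2).*

*(ii) (L1) holds, and the optimizer is $x_{t+1}=x_t-\gamma_t(g_t+\lambda x_t)$ with fixed $\lambda>0$. Here $\mathcal M$ is the $O(r)^L$-orbit of a local minimizer $x^\circ$ of $f+\lambda\|x\|^2/2$. We assume that $x^\circ$ has rank-$r$ factors and satisfies (L3), that the kernel of the regularized Hessian is the tangent space of $\mathcal M$, and that the $r$ nonzero singular values of $B_\ell^\circ A_\ell^\circ$ are not all equal.*

## 4 Hypothesis Testing for LoRA Components

In this section Assumption 1 holds and the optimizer is (2).

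### 4.1 Limit Theory for Empirical Scores

**Theorem 3 (Lower bound and the running average).**

*(a) Every sequence of estimators satisfies*
$$\lim_{a\downarrow0}\,\limsup_{t\to\infty}\,\mathbb P\big(|\hat s_t-s^\star|\le a\rho_t\mid\mathcal E\big)=0 .$$
*In particular, if $\kappa<2/3$, then $\sqrt t\,|\hat s_t-s^\star|\to\infty$ in probability on $\mathcal E$.*

*(b) With $Z$ an independent standard normal variable, stably on $\mathcal E$,*
$$\begin{aligned}
\sqrt t\,(\bar s_t-s^\star)&\to\sigma_s(z^\star)Z &&(\kappa>3/4),\\
\sqrt t\,(\bar s_t-s^\star)&\to\sigma_s(z^\star)Z-4\gamma_0^2\,(cs)(z^\star) &&(\kappa=3/4),\\
t^{\eta}(\bar s_t-s^\star)&\to-\frac{\gamma_0^2}{\eta(1-\eta)}\,(cs)(z^\star) &&(\kappa<3/4).
\end{aligned}$$

*(c) Let $\kappa\le2/3$, and let the hyperparameters be as in Theorem 2(c). Split the first $t=Mb$ scores into $M$ consecutive batches with means $\bar s^{(i)}$, and put $\hat\sigma^2=\frac b{M-1}\sum_i(\bar s^{(i)}-\bar s_t)^2$. If $M\to\infty$, with $b$ fixed or growing, then $\sqrt t\,|\bar s_t-s^\star|/\hat\sigma\to\infty$ in probability on $\mathcal E$.*

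The proof is in Appendix C. Part (c) says that the coverage of batch-means intervals tends to zero at every nominal level. Part (a) shows that no change of estimator restores the root-$t$ rate. It also holds, with the same proof, for both optimizers in Corollary 1.

### 4.2 A Valid Test at the Optimal Rate

In (6), the coefficients of the drift terms are unknown but their exponents are known, so weights can cancel them. To avoid estimating the two unknown variances, we make the weights orthogonal for both covariance forms at once.

**Proposition 1 (Weights).** *For every $K\ge1$ there are $w_0,\dots,w_K\in C_c^\infty(0,1)$, depending only on $\kappa$ and $K$, with the following properties.*

1. *$\mu_0(w_0)=1$, and $\mu_i(w_a)=0$ for all other pairs with $0\le i\le\nu$ and $0\le a\le K$.*
2. *Their Gram matrices for $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$ are both positive multiples of the identity.*

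Define
$$S_{a,t}=\frac1t\sum_{k\le t}w_a(k/t)\,s_k,\qquad \hat e_t=\Big(\frac1K\sum_{a=1}^KS_{a,t}^2\Big)^{1/2},\qquad r_t=\max(t^{-1/2},\rho_t).$$

**Theorem 4 (Student pivot).** *For all $\kappa\in(1/2,1)$ and all hyperparameters, $S_{0,t}-s^\star$ and $\hat e_t$ are $O_p(r_t)$ on $\mathcal E$. Under $\mathbb P(\cdot\mid\mathcal E)$, the ratio $(S_{0,t}-s^\star)/\hat e_t$ converges to Student's distribution with $K$ degrees of freedom.*

*Let $F_K$ be that distribution function. For arbitrary random thresholds $\Delta_t$, the p-value $p_t=F_K\big((S_{0,t}-\Delta_t)/\hat e_t\big)$ satisfies*
$$\limsup_{t\to\infty}\,\mathbb P\big(p_t\le a,\ s^\star\ge\Delta_t\mid\mathcal E\big)\le a,\qquad 0<a<1 .$$

The proofs are in Appendix C. Together, Theorems 3(a) and 4 show that root-$t$ estimation is possible exactly when $\kappa\ge2/3$, and that $\rho_t$ is the optimal rate when $\kappa\le2/3$. For a fixed horizon, the procedure stores $K+1$ numbers per component. The threshold may be an empirical quantile of the scores, as in [7].

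## 5 Conclusion and Discussion

Under Adam, the rank-one components of an adapter continue to mix with one another after their sum has nearly converged. This mixing limits how well a limiting score can be known, whatever estimator is used. Statistics of the product $BA$ are unaffected, since for them the drift and diffusion terms in (6) vanish.

The results have several limitations. AdamW with a *fixed* positive decay coefficient breaks the symmetry and can have isolated limits. It is not covered here, and our results do not contradict the AdamW theorems of [7]. As in [7], the moment updates scale with the step size, and the theory concerns a run without further pruning. Solutions of rank below $r$ are excluded. Finally, the test is asymptotic and we report no experiments. Near $\kappa=1/2$ its weights must cancel many similar powers ($\nu=25$ at $\kappa=0.51$), so we expect large constants.

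## Appendix A. Proof of the General Theorem

We use the martingale central limit theorem [8, Corollary 3.1] in the following form. Consider an array of martingale differences for a fixed filtration. If the row sums of fourth moments tend to zero, and the row sums of conditional covariances converge in probability, then the row sums converge stably to a centered mixed normal with the limiting covariance. If that covariance is constant, convergence in distribution holds even when the rows live on different probability spaces. Infinite rows are handled by truncation.

### A.1 Preparation Lemmas

**Lemma 1 (Coordinates).** *Near each point of $\mathcal M$ there are smooth coordinates $(u,y)$ with $\mathcal M=\{y=0\}$, in which the recursion has the same form and*
$$F^u=O(\|y\|^3),\qquad F^y=J_\perp(u)y+O(\|y\|^2),\qquad \Xi^u_\zeta=\Lambda_\zeta(u)y+O(\|y\|^2),\qquad R^u(u,0)=c(u).$$
*Here $J_\perp$ is Hurwitz and $\mathbb E\Lambda_\zeta=0$. Let $\Sigma_\perp$ solve $J_\perp\Sigma_\perp+\Sigma_\perp J_\perp^\top+\mathbb E\,\Xi^y\Xi^{y\top}=0$ at $(u,0)$, and put $\mathsf V=\mathbb E\Lambda_\zeta\Sigma_\perp\Lambda_\zeta^\top$. With $h_u,h_y$ the partial differentials of $h$ at $(u,0)$,*
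$$\omega_h^2=h_u\mathsf Vh_u^\top,\qquad \sigma_h^2=\mathbb E(h_yJ_\perp^{-1}\Xi^y)^2 .$$

*Proof.* Parametrize $\mathcal M$ by $u$, and let $y$ be the coordinates in a smooth frame of $E_z$. Invariance of $E_z$ gives $F^u=\mathcal Q_u[y,y]+O(\|y\|^3)$ for a vector-valued quadratic form $\mathcal Q_u$. Replace $u$ by
$$u+\int_0^\infty\mathcal Q_u\big[e^{\theta J_\perp(u)}y,\,e^{\theta J_\perp(u)}y\big]\,d\theta .$$
The derivative of the integral along $F$ is $-\mathcal Q_u[y,y]+O(\|y\|^3)$, so now $F^u=O(\|y\|^3)$. On $\mathcal M$ we still have $\ker\partial u=E_z$. Hence (A3) gives $\Xi^u(u,0)=0$, and the formula for $\sigma_h$ holds.

If $\chi$ is the chart, the new update field is $\int_0^1\partial\chi(z+\theta\gamma U)U\,d\theta$. It is smooth, and on $\mathcal M$ it has
$$R^u=\partial u\,R+\tfrac12\mathbb E\,\partial^2u[\Xi,\Xi].$$
Differentiating $\partial u\,F=O(\|y\|^3)$ twice on $\mathcal M$ shows that $\partial^2u$ satisfies (4) with $\varphi=\partial u$, coordinate by coordinate. Contract this identity with $\Sigma$ and use $J\Sigma+\Sigma J^\top=-Q$. The result is $\mathbb E\,\partial^2u[\Xi,\Xi]=\partial u\,\mathbb E\,\partial^2F[Y,Y]$, so $R^u=\partial u\,c$.

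Finally, the derivative of $\Xi^u=\partial u\,\Xi$ in a direction $\delta\in E_z$ is $N_{\partial u}[\delta,\Xi]+\partial u\,\partial\Xi\,\delta$. Comparison with (5) gives the formula for $\omega_h$. ∎

**Localization.** Center a chart at the origin, and choose $\mathsf P\succ0$ with $J_\perp(0)^\top\mathsf P+\mathsf PJ_\perp(0)=-I$. On a small ball, $2y^\top\mathsf PF^y\le-\|y\|^2/2$. Let $\chi_0$ be a cutoff with values in $[0,1]$, supported in this ball and equal to one on a smaller open ball $\mathcal B$. Replace the update field by $\chi_0U+(1-\chi_0)(0,J_\perp(0)y)$, and replace $h$ by $\chi_0h$. The inequality and the expansions of Lemma 1 now hold globally, with modified coefficients that are smooth and constant outside a compact set.

Start the modified recursion at a large deterministic time $t_0$, from $z_{t_0}$ if that point lies in $\mathcal B$ and from the origin otherwise. It agrees with the original on
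$$\mathcal E\cap\{z^\star\in\mathcal B,\ z_t\in\mathcal B\text{ for all }t\ge t_0\}.$$
Countably many such events cover $\mathcal E$; pass to disjoint subsets with the same union. Stable convergence can be restricted to events and combined over a countable partition. The terms with $k<t_0$ change an average by $O(1/t)$ almost surely. So we may work with the modified recursion, provided that we prove part (b) on arbitrary subevents.

**Lemma 2 (Moments and convergence).** *For the modified recursion, $\|y_t\|_{L^p}=O(\gamma_t^{1/2})$ for all $p<\infty$, and $(u_t,y_t)$ converges almost surely to a point $(u^\star,0)$. If it starts at time one, the probability that it stays in a given neighborhood of the origin tends to one as the initial point and $\gamma_0$ tend to zero.*

*Proof.* Let $\mathcal V_t=y_t^\top\mathsf Py_t$. For an integer $p\ge1$ and small $\gamma_t$, Taylor's formula and then Young's inequality give constants $a,C,C'>0$ with
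$$\mathbb E[\mathcal V_{t+1}^p\mid\mathcal F_t]\le(1-2a\gamma_t)\mathcal V_t^p+C\gamma_t^2\mathcal V_t^{p-1}+C\gamma_t^{2p}\le(1-a\gamma_t)\mathcal V_t^p+C'\gamma_t^{p+1}.$$
Since $\gamma_t/\gamma_{t+1}=1+o(\gamma_t)$, induction gives $\mathbb E\mathcal V_t^p=O(\gamma_t^p)$. Taking $p=2$ shows that $y_t\to0$ almost surely. The increments of $u_t$ have conditional mean $O(\gamma_t\mathcal V_t+\gamma_t^2)$ and conditional variance $O(\gamma_t^2)$, so $u_t$ converges.

For small $\gamma_0$, the case $p=1$ shows that $\mathcal V_t+C'\Gamma_t$ is a nonnegative supermartingale and that $a\sum_t\gamma_t\mathbb E\mathcal V_t\le\mathcal V_1+C'\Gamma_1$. The last claim follows from the maximal inequalities for this supermartingale and for the martingale part of $u_t$, and from Markov's inequality for the conditional means. ∎

Write $\mathsf O(a_t)$ for a variable that is $O(a_t)$ in every $L^p$, and $\mathsf D(a_t)$ for such a variable that is also a martingale difference. Put $\Lambda_t=\Lambda_{\zeta_t}(u_t)$ and $\Xi_t^y=\Xi^y_{\zeta_t}(u_t,y_t)$. Lemmas 1 and 2 give
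$$y_{t+1}-y_t=\gamma_tJ_\perp(u_t)y_t+\gamma_t\Xi_t^y+\mathsf O(\gamma_t^2), \tag{7}$$
$$u_{t+1}-u_t=\gamma_t\Lambda_ty_t+\gamma_t^2c(u_t)+\mathsf D(\gamma_t^2)+\mathsf O(\gamma_t^{5/2}). \tag{8}$$

### A.2 Main Lemmas

**Lemma 3 (Normal averages).** *Let the row vector $b(u)$ and the symmetric matrix $S(u)$ be bounded and Lipschitz. Then*
$$\sum_{k\le t}w(k/t)\,b(u_k)y_k=-\sum_{k\le t}w(k/t)\,(bJ_\perp^{-1})(u_k)\,\Xi_k^y+o_{L^1}(\sqrt t). \tag{9}$$
*The Cesàro means of $b(u_k)y_k/\sqrt{\gamma_k}$ and of $y_k^\top S(u_k)y_k/\gamma_k$ converge in $L^1$ to $0$ and to $\operatorname{tr}(S\Sigma_\perp)(u^\star)$, respectively.*

*Proof.* By (7), the error in (9) is $\sum_k\mathsf a_k(y_{k+1}-y_k)+\mathsf O(t^{1-\kappa})$, where $\mathsf a_k=w(k/t)(bJ_\perp^{-1})(u_k)/\gamma_k$. By (8), $\mathsf a_k-\mathsf a_{k-1}=\mathsf O\big((k\gamma_k)^{-1}+\gamma_k^{1/2}\big)$. Summation by parts bounds the error by $\mathsf O(t^{\kappa/2}+t^{1-\kappa})$, which proves (9).

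In particular, the partial sums of $b(u_k)y_k$ are $O(\sqrt t)$ in $L^1$. Another summation by parts shows that those of $b(u_k)y_k/\sqrt{\gamma_k}$ are $O(t^{(1+\kappa)/2})=o(t)$.

For the last claim, solve $J_\perp^\top\mathsf P_S+\mathsf P_SJ_\perp=-S$, and put $\pi_k=y_k^\top\mathsf P_S(u_k)y_k=\mathsf O(\gamma_k)$. At $y=0$ we have $\mathbb E\,\Xi^{y\top}\mathsf P_S\Xi^y=\operatorname{tr}(S\Sigma_\perp)$. Thus (7) and (8) give
$$\frac{\pi_{k+1}-\pi_k}{\gamma_k^2}=-\frac{y_k^\top S(u_k)y_k}{\gamma_k}+\operatorname{tr}(S\Sigma_\perp)(u_k)+\mathsf D(\gamma_k^{-1/2})+\mathsf O(\gamma_k^{1/2}).$$
Sum over $k\le t$. In $L^1$, the left side contributes $O(t^\kappa)$ by summation by parts, and the last two terms contribute $O(t^{(1+\kappa)/2})$ and $O(t^{1-\kappa/2})$. All three are $o(t)$. ∎

Let $\psi_\theta$ be the flow of the modified field $c$. Define
$$\hat u_t=\psi_{\Gamma_t}(u_t),\qquad \Theta_t=\sum_{k\ge t}\gamma_k\Lambda_ky_k .$$
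Then $\hat u_t$ is $\mathcal F_t$-measurable, and $\|\Theta_t\|_{L^2}=O(\rho_t)$.

**Lemma 4 (Tangential expansion).** $u^\star=\hat u_t+\Theta_t+o_{L^2}(\rho_t)$.

*Proof.* Write $\hat u_t=\psi_{\Gamma_{t+1}}(\psi_{\gamma_t^2}(u_t))$. By (8),
$$u_{t+1}-\psi_{\gamma_t^2}(u_t)=\gamma_t\Lambda_ty_t+\mathsf D(\gamma_t^2)+\mathsf O(\gamma_t^{5/2}).$$
Expand $\psi_{\Gamma_{t+1}}$ at the $\mathcal F_t$-measurable point $\psi_{\gamma_t^2}(u_t)$. Its differential is $I+O(\Gamma_t)$ and its second differential is bounded. Therefore
$$\hat u_{t+1}-\hat u_t=\gamma_t\Lambda_ty_t+\mathsf D(\gamma_t^2+\Gamma_t\gamma_t^{3/2})+\mathsf O(\gamma_t^{5/2}).$$
Sum from $t$ to infinity, noting that $\hat u_k\to u^\star$. The $\mathsf D$ terms contribute $o(\rho_t)$ by orthogonality. The last terms contribute $O(t^{1-5\kappa/2})$, which is $o(\rho_t)$ because $\kappa>1/2$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Let $h_0=h(\cdot,0)$. Since $u_k=\psi_{-\Gamma_k}(\hat u_k)$, Lemma 4 gives
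$$h(z_k)=h_0(\psi_{-\Gamma_k}(u^\star))-h_u(u^\star)\Theta_k+h_y(u_k)y_k+o_{L^1}(\rho_k)+\mathsf O(\gamma_k). \tag{10}$$
The weighted averages of the two remainders are $o_{L^1}(\rho_t)$ and $o_{L^1}(t^{-1/2})$.

The first term of (10) equals $\sum_{i\le\nu}(-\Gamma_k)^i(c^ih)(z^\star)/i!+O(\Gamma_k^{\nu+1})$. Here $\Gamma_k=\gamma_0^2\eta^{-1}k^{-\eta}(1+O(1/k))$ and $(\nu+1)\eta>1/2$. Its weighted average is therefore the sum in (6), up to $o(t^{-1/2})$.

For the other two terms, consider the martingale differences
$$\mathsf e_k=(h_yJ_\perp^{-1})(u_k)\,\Xi_k^y,\qquad \mathsf e_k'=\Lambda_ky_k/\sqrt{\gamma_k},$$
which are bounded in $L^4$. Apply (9) to the third term, and exchange the order of summation in the second. Replacing the resulting Riemann sums of $w$ by $Iw$ costs $O(1/t)$ in $L^2$. This gives (6) with
$$Z_t(w)=-\frac1{\sqrt t}\sum_{k\le t}w(k/t)\,\mathsf e_k+o_p(1),\qquad Z_t'(w)=-h_u(u^\star)\frac{\gamma_0^{3/2}}{\sqrt t}\sum_{k}\frac{Iw(k/t)}{(k/t)^{3\kappa/2}}\,\mathsf e_k'+o_p(1).$$

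The conditional variance of $\mathsf e_k$ converges boundedly to $\sigma_h^2(u^\star)$. Each entry of the conditional covariance of $\mathsf e'_k$ has the form $y_k^\top S(u_k)y_k/\gamma_k$. Each cross-covariance has the form $b(u_k)y_k/\sqrt{\gamma_k}+\mathsf O(\gamma_k^{1/2})$. By Lemma 3, the joint conditional covariances $C_k$ are bounded in $L^1$, and their Cesàro means converge in $L^1$ to $C_\infty=\operatorname{diag}(\sigma_h^2,\mathsf V)(u^\star)$. Approximation by step functions then yields
$$\frac1t\sum_k\phi(k/t)\,C_k\to C_\infty\int_0^\infty\phi\qquad\text{in }L^1 \tag{11}$$
for piecewise continuous $\phi$ with $|\phi(\theta)|\le C\min(\theta^{-a},\theta^{-a'})$, where $a<1<a'$.

Now $Iw(\theta)^2\theta^{-3\kappa}\le C\min(\theta^{2-3\kappa},\theta^{-3\kappa})$, so (11) applies to all products of the coefficients above. The largest squared coefficient, including the factor $1/t$, is $O(t^{-1}+t^{3\kappa-3})\to0$. Hence the sums of fourth moments tend to zero. The martingale central limit theorem applies, and stability permits multiplication by $h_u(u^\star)$. This proves (a).

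**Part (b).** By Lemma 4,
$$h(z^\star)=h_0(\hat u_t)+h_u(u_t)\Theta_t+o_{L^1}(\rho_t).$$
The variable $\rho_t^{-1}h_u(u_t)\Theta_t$ is a sum of martingale differences indexed by $k\ge t$. Apply (11) with $\phi=\gamma_0^3\theta^{-3\kappa}\mathbf 1_{\theta\ge1}$. The sum of their conditional variances differs by $o_{L^1}(1)$ from
$$\mathsf v_t=\frac{\gamma_0^3\,\omega_h^2(u_t)}{3\kappa-1}.$$
This quantity is $\mathcal F_t$-measurable and converges almost surely to a limit $\mathsf v_\infty$.

Consider the absolute variance error, the sum of fourth powers, and the absolute remainder divided by $\rho_t$. All three tend to zero in $L^1$. So every subsequence has a further subsequence along which their conditional expectations given $\mathcal F_t$ tend to zero almost surely. Along it, apply the martingale central limit theorem under the conditional laws, which are the laws of the recursion restarted from $z_t$. Almost surely, the conditional law of $\rho_t^{-1}(h(z^\star)-h_0(\hat u_t))$ converges to $N(0,\mathsf v_\infty)$.

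When $\mathsf v_\infty>0$, this convergence is uniform over intervals. Among intervals of length $2a$, the centered one has the largest Gaussian mass. Thus, with $\mathcal A_t=\{|\hat h_t-h(z^\star)|\le a\rho_t\}$, along the subsequence,
$$\limsup\,\mathbb P(\mathcal A_t\mid\mathcal F_t)\le2\Phi(a/\sqrt{\mathsf v_\infty})-1\qquad\text{a.s. on }\{\mathsf v_\infty>0\}.$$
For any $\mathcal F_\infty$-event $\mathcal A\subset\{\mathsf v_\infty>0\}$,
$$\big|\mathbb P(\mathcal A\cap\mathcal A_t)-\mathbb E[\mathbf 1_{\mathcal A}\mathbb P(\mathcal A_t\mid\mathcal F_t)]\big|\le\mathbb E\big|\mathbf 1_{\mathcal A}-\mathbb P(\mathcal A\mid\mathcal F_t)\big|\to0 .$$
The reverse Fatou lemma gives the required bound on $\mathcal A$. Summing over the partition from the localization proves (b).

**Part (c).** We follow a device from the theory of urns [1]. Taking $\hat h_t=0$ and $a\downarrow0$ in (b) shows that, for any smooth function, $z^\star$ is almost surely not a zero at which the differential along $\mathcal M$ is nonzero. The analytic function $h$ vanishes to finite order at each of its zeros. Hence, in an analytic chart, some partial derivative of $h$ (possibly of order zero) vanishes there with nonzero differential. Countably many charts and derivatives suffice, and each derivative extends locally to a smooth function on the state space. ∎

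## Appendix B. Adam Optimizer

### B.1 Verification of Assumption 2

Fix $x\in\mathcal X$. Write $H=\nabla^2f(x)$, $\mathcal N=\mathcal N_x$ and $\xi=\nabla\mathcal L(x;\zeta)-\nabla f(x)$, and put $Q_g=\mathbb E\xi\xi^\top$. Both $H$ and $Q_g$ have range $\mathcal N$.

If $q_i(x)=0$, then the $i$-th coordinate vector is orthogonal to $\mathcal N$ and so equals some $T_Xx$. This is impossible, because $X_\ell\ne0$ makes both $B_\ell X_\ell$ and $X_\ell A_\ell$ nonzero. Hence $q>0$ on $\mathcal X$, and (A1) follows from (L1).

Let $D=\operatorname{diag}(1/(\sqrt q+\varepsilon))$ and $\hat\xi=\xi^2-q$. The mean field is
$$F=\Big(-\frac m{\sqrt v+\varepsilon},\ \alpha(\nabla f-m),\ \beta(q-v)\Big).$$
At $z=(x,0,q(x))$,
$$J=\begin{pmatrix}0&-D&0\\ \alpha H&-\alpha I&0\\ \beta\,\partial q&0&-\beta I\end{pmatrix},\qquad \Xi=(0,\alpha\xi,\beta\hat\xi),\qquad R=(-\alpha D\,\mathbb E\xi,0,0)=0 .$$
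The eigenvalues of $J$ are $-\beta$ and the roots $\mu$ of $\mu^2+\alpha\mu+\alpha\theta=0$, where $\theta\ge0$ runs over the eigenvalues of $DH$. So zero has algebraic multiplicity $Lr^2=\dim\mathcal M$, and all other eigenvalues have negative real part. Since $J$ annihilates the tangent space, (A2) holds with $E_z=\operatorname{range}J$.

For $\tau=T_Xx$, define
$$\varphi_X(\delta)=\tau^\top\big(D^{-1}\delta_x-\delta_m/\alpha\big).$$
Then $\varphi_XJ=0$. By counting dimensions, these are all the forms vanishing on $E_z$. By (1), $\varphi_X(\Xi)=-\tau^\top\xi=0$, which is (A3).

We need two identities. Differentiating (1) once, and its mean twice, gives
$$\tau^\top\partial\xi\,\delta_x=-\xi^\top T_X\delta_x,\qquad \nabla^3f[\tau,\delta_x,\delta_x']=-\delta_x^\top HT_X\delta'_x-\delta_x'^\top HT_X\delta_x .$$
With $\vartheta_i=\tau_i/\big(2\sqrt{q_i}(\sqrt{q_i}+\varepsilon)\big)$, it follows that
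$$\varphi_X\,\partial\Xi\,\delta=\xi^\top T_X\delta_x, \tag{12}$$
$$\varphi_X\,\partial^2F[\delta,\delta']=\sum_i\vartheta_i(\delta_{m,i}\delta'_{v,i}+\delta_{v,i}\delta'_{m,i})+\delta_x^\top HT_X\delta_x'+\delta_x'^\top HT_X\delta_x. \tag{13}$$

### B.2 Proof of Theorem 2(a)

**Step 1: the noise lies on no quadric.** Suppose that a polynomial of degree at most two on $\mathcal N$ vanishes at $\xi$ almost surely. By (L1), it vanishes at every mini-batch average of points in the support of the single-sample noise. By (L3), differences of such points span $\mathcal N$. A mixed difference in the first two samples shows that the quadratic part is zero. A single difference then shows that the linear part is zero. Hence the polynomial is zero.

**Step 2: two polynomial identities.** Suppose that $V(\varphi_X)=0$, and write $N=N_{\varphi_X}$. The range of $\Sigma$ is $J$-invariant and contains $\Xi_\zeta$ almost surely. Let primes refer to an independent mini-batch $\zeta'$. By (5) and (12), almost surely,
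$$N[\delta,\Xi']=-\xi'^\top T_X\delta_x\qquad\text{for all }\delta\in\operatorname{range}\Sigma. \tag{14}$$
Put $\mathsf B(\xi',\xi)=\xi'^\top T_XD\xi$, and note that
$$J\Xi=(-\alpha D\xi,\,-\alpha^2\xi,\,-\beta^2\hat\xi),\qquad (J^2\Xi)_x=\alpha^2D\xi .$$
Apply (4) to the pairs $(\Xi,\Xi')$ and $(J\Xi,\Xi')$, using (13) and (14). This gives
$$\mathsf B(\xi',\xi)+\mathsf B(\xi,\xi')=-\beta\sum_i\vartheta_i(\xi_i\hat\xi_i'+\hat\xi_i\xi_i'), \tag{15}$$
$$N[J\Xi,J\Xi']=\alpha^2\,\mathsf B(\xi',\xi)+\alpha\beta\sum_i\vartheta_i(\alpha\xi_i\hat\xi'_i+\beta\hat\xi_i\xi_i').$$
Since $N$ is symmetric, the second identity implies
$$\alpha\big(\mathsf B(\xi',\xi)-\mathsf B(\xi,\xi')\big)=\beta(\beta-\alpha)\sum_i\vartheta_i(\xi_i\hat\xi_i'-\hat\xi_i\xi_i'). \tag{16}$$

**Step 3: conclusion.** Identities (15) and (16) have degree at most two in each of $\xi$ and $\xi'$. By Step 1, applied in each variable, they hold on all of $\mathcal N\times\mathcal N$. Their right sides contain no bilinear terms, since $\hat\xi=\xi^2-q$. So $\mathsf B$ is both antisymmetric and symmetric on $\mathcal N$, and it vanishes there.

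Fix a module $\ell$, and choose $b_\perp\ne0$ with $B_\ell^\top b_\perp=0$. Let $\xi$ and $\xi'$ equal $b_\perp e_j^\top$ and $b_\perp e_k^\top$ in the $B_\ell$ block, and zero elsewhere. Both lie in $\mathcal N$. Writing $D_{(i,j)}>0$ for the diagonal entries of $D$ in that block,
$$0=\mathsf B(\xi',\xi)=(X_\ell)_{jk}\sum_iD_{(i,j)}\,b_{\perp,i}^2 .$$
As $\ell,j,k$ are arbitrary, $X=0$. ∎

### B.3 Proof of Theorem 2(b)

For $k\ne j$, the path $b_j\mapsto b_j+\theta b_k$, $a_k\mapsto a_k-\theta a_j$ stays in $\mathcal X$, and $s\to\infty$ along it. Thus
$$s\text{ is unbounded on every connected component of }\mathcal X. \tag{17}$$
The analytic function $\sum_X(\nabla s^\top T_Xx)^2$, summed over a basis, therefore vanishes identically on no component. By Theorem 1(c) it is almost surely nonzero at $z^\star$. Hence $\partial s\,\Pi\ne0$ there, and $\omega_s(z^\star)>0$.

Next, the solution $\delta\in E_z$ of $J\delta=\Xi$ has $\delta_m=0$, $H\delta_x=\xi$ and $\delta_x\in D\mathcal N$. By (L3), these vectors $\delta_x$ span $D\mathcal N$. So $\sigma_s=0$ would imply $D\nabla s=T_Xx$ for some $X$.

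The vector $D\nabla s$ is supported on column $j$ of $B_\ell$ and row $j$ of $A_\ell$. The factors have full rank, so $X_\ell$ would be a multiple of $e_je_j^\top$. Such an $X_\ell$ rescales $a_j$ and $b_j$ inversely and preserves $s$. Then $\nabla s^\top D\nabla s=\nabla s^\top T_Xx=0$, which contradicts $\nabla s\ne0$. ∎

### B.4 Proof of Theorem 2(c)

**Step 1: analyticity.** The products $W_\ell$ are constant on $\mathcal X$. By the chain rule, every derivative of $\mathcal L(\cdot;\zeta)$ restricts to a polynomial in $x$ on $\mathcal X$, with bounded random coefficients. Hence $J$, $Q$ and $\partial^2F$ are analytic in $(x,\alpha,\beta,\varepsilon)$. So is the spectral projection $\Pi$. So is $\Sigma$, which solves the Lyapunov equation for the Hurwitz matrix $J-\Pi$. Thus $cs$ is analytic on $\mathcal X\times(0,\infty)^3$.

**Step 2: a limiting drift.** Fix $x$. The vector $c$ has zero $m$-component, so (3) and (13) give
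$$\tau^\top D^{-1}c_x=\sum_i\vartheta_i\,\mathbb E[Y_{m,i}Y_{v,i}]+\operatorname{tr}(HT_X\Sigma_{xx}). \tag{18}$$
We take three successive limits.

Let $J_0$ be the $(x,m)$ block of $J$. The subspace $D\mathcal N\times\mathcal N$ is $J_0$-invariant and contains the $(x,m)$ part of the noise, and $J_0$ is Hurwitz on it. So $(Y_x,Y_m)$ lies in this subspace, with a law that does not depend on $\beta$. By the Lyapunov equation, its cross-covariance $C$ with $Y_v$ satisfies $(J_0-\beta I)C=O(\beta)$. Hence the first term on the right of (18) vanishes as $\beta\to0$.

Write $\Sigma_{xx}=D\Sigma'D$ and $\Sigma_{mm}=\alpha S$, where $\Sigma'$ and $S$ are symmetric with range in $\mathcal N$. The $(x,m)$ entry of the Lyapunov equation reads $\Sigma_{xm}=\Sigma_{xx}H-DS$. The two diagonal entries then become
$$HD\Sigma'+\Sigma'DH=2S,\qquad 2S=Q_g+\alpha^{-1}\big(2HD\Sigma'DH-HDS-SDH\big).$$
The map $HD:\mathcal N\to\mathcal N$ has positive eigenvalues, so this linear system is invertible at $\alpha^{-1}=0$. As $\alpha\to\infty$, the matrix $\Sigma'$ therefore tends to the solution of $HD\Sigma'+\Sigma'DH=Q_g$.

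Finally let $\varepsilon\to\infty$. Then $\varepsilon D\to I$ and $\varepsilon\Sigma_{xx}\to\Sigma^0$, where $H\Sigma^0+\Sigma^0H=Q_g$ on $\mathcal N$. By (18), the iterated limit of $\varepsilon^2c_x$ is the smooth vector field $c^0$ on $\mathcal X$ defined by
$$(T_Xx)^\top c^0=\operatorname{tr}(HT_X\Sigma^0).$$
If every $X_\ell$ is symmetric, then $T_X$ is symmetric, and the right side equals $\frac12\mathbb E\,\xi^\top T_X\xi$. This is the Noether flow of [22].

**Step 3: the limiting drift is dissipative.** Let $C_\ell=B_\ell^\top B_\ell-A_\ell A_\ell^\top$, and define
$$\Psi=\sum_\ell\|C_\ell\|^2=\sum_\ell\big(\|B_\ell B_\ell^\top\|^2+\|A_\ell^\top A_\ell\|^2-2\|W_\ell\|^2\big).$$
Its sublevel sets in $\mathcal X$ are compact.

Let $G_\ell$ be the gradient of the mini-batch loss with respect to the $\ell$-th product. It does not depend on $x\in\mathcal X$, and $\xi=(G_\ell A_\ell^\top,B_\ell^\top G_\ell)_\ell$. Since $\nabla\Psi=4T_Cx$ with $C=(C_\ell)$,
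$$c^0\Psi=2\,\mathbb E\,\xi^\top T_C\xi=2\sum_\ell\mathbb E\big[\|G_\ell W_\ell^\top\|^2+\|W_\ell^\top G_\ell\|^2-\|G_\ell A_\ell^\top A_\ell\|^2-\|B_\ell B_\ell^\top G_\ell\|^2\big].$$

For $e\ne0$, the space $\mathcal N$ contains the vector with $B_\ell$ block $b_\perp e^\top$ and all other blocks zero. By (L3), $G_\ell A_\ell^\top e$ is therefore not almost surely zero. So $\mathbb EG_\ell^\top G_\ell$ is positive definite on the row space of $W_\ell$. Likewise, $\mathbb EG_\ell G_\ell^\top$ is positive definite on its column space. These matrices and spaces do not depend on $x$. Consequently, there are constants $a_1,a_2>0$ with
$$c^0\Psi\le a_1-a_2\Psi\qquad\text{on }\mathcal X.$$
Every trajectory of $c^0$ thus exists for all positive times and enters the compact set $\{\Psi\le1+a_1/a_2\}$.

**Step 4: conclusion.** If $c^0s$ vanished on a component of $\mathcal X$, then $s$ would be constant along these trajectories, and hence bounded on that component. This contradicts (17). So each component contains a point where $c^0s\ne0$.

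By Step 2, at this point $cs$ is not identically zero as a function of $(\alpha,\beta,\varepsilon)$. By Step 1, it is nonzero outside a null set of hyperparameters. Remove these null sets for the finitely many components, and apply Theorem 1(c) to $cs$. ∎

### B.5 Proof of Corollary 1

In case (i), only $R$ changes, and it enters neither $V$ nor the verification of (A2) and (A3).

In case (ii), $J$ is symmetric and $E_x$ is the orthogonal complement of the tangent space of $\mathcal M$. By (1), $\Xi=-\xi\in\mathcal N_x\subset E_x$, so Assumption 2 holds. The forms vanishing on $E_x$ are $\varphi=(T_Xx)^\top$ with every $X_\ell$ antisymmetric, and (12) remains valid.

If $V(\varphi)=0$, then $N_\varphi[\xi,\xi']=\xi'^\top T_X\xi$ on $\mathcal N_x\times\mathcal N_x$. The left side is symmetric and the right side is antisymmetric, so both vanish. The test vectors of Appendix B.2 give $X=0$.

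Finally, (1) and $\nabla f(x^\circ)=-\lambda x^\circ$ imply $B_\ell^{\circ\top}B_\ell^\circ=A_\ell^\circ A_\ell^{\circ\top}=:S$. The eigenvalues of $S$ are the nonzero singular values of $B^\circ_\ell A^\circ_\ell$. On the orbit, $s=(e_j^\top P^\top SPe_j)^2$ with $P\in O(r)$. This is nonconstant on each component, because $S$ is not a multiple of the identity. Conclude as in the first paragraph of Appendix B.3. ∎

## Appendix C. Proofs for the Testing Results

### C.1 Proof of Theorem 3

Part (a) follows from Theorems 1(b) and 2(b) by dominated convergence. Note that $t^{-1/2}=o(\rho_t)$ exactly when $\kappa<2/3$.

For (b), take $w=1$ in (6). If $\kappa>3/4$, then $\nu=0$. Otherwise $\nu\ge1$ and $\mu_1(1)=1/(1-\eta)$. We have $\rho_t=o(t^{-\eta})$ for all $\kappa<1$, and $\rho_t=o(t^{-1/2})$ for $\kappa\ge3/4$. The three limits follow.

For (c), the mean minimizes the sum of squared deviations, so Jensen's inequality gives
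$$\frac{\hat\sigma^2}t\le\frac1{M(M-1)}\sum_i(\bar s^{(i)}-s^\star)^2\le\frac1{(M-1)\,t}\sum_{k\le t}(s_k-s^\star)^2 .$$
For the modified recursion, Lemmas 2 and 4 give $\|s_k-s^\star\|_{L^2}=O(\gamma_k^{1/2}+\Gamma_k+\rho_k)$. This is $O(k^{-\eta})$ when $\kappa\le2/3$. Since then $2\eta<1$, we obtain $\hat\sigma/\sqrt t=O_p(t^{-\eta}M^{-1/2})$ on $\mathcal E$. By (b) and Theorem 2(c), $t^\eta(\bar s_t-s^\star)$ has an almost surely nonzero limit. This proves (c). ∎

### C.2 Proof of Proposition 1

Choose disjoint open intervals $I_0,\dots,I_K$ with closures in $(0,1)$, with $I_0$ the rightmost. Let
$$\mathcal W_a=\{w\in C_c^\infty(I_a):\mu_0(w)=\dots=\mu_\nu(w)=0\}.$$
These spaces are infinite-dimensional. The powers $\theta^{-i\eta}$ are linearly independent on $I_0$, so some $w^*\in C_c^\infty(I_0)$ has $\mu_0(w^*)=1$ and $\mu_i(w^*)=0$ for $1\le i\le\nu$.

Any choice of $w_0\in w^*+\mathcal W_0$ and $w_a\in\mathcal W_a\setminus\{0\}$, $a\ge1$, satisfies property 1. For $a\ge1$, the primitive $Iw_a$ is supported in $I_a$, while $Iw_0$ vanishes to the left of $I_0$. So both Gram matrices are diagonal.

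Let $\varrho(w)=\langle w,w\rangle_1/\langle w,w\rangle_2$. Along an $L^2$-orthonormal sequence in $\mathcal W_a$, the primitives are supported in $I_a$ and tend to zero pointwise and boundedly. Hence $\varrho$ is unbounded on $\mathcal W_a\setminus\{0\}$. It is also unbounded on $w^*+\mathcal W_0$, since $\varrho(w^*+\theta w)\to\varrho(w)$ as $\theta\to\infty$.

Each of these sets is connected, so $\varrho$ takes every sufficiently large value on each. Choose the weights with a common value of $\varrho$, and rescale $w_1,\dots,w_K$ to have the same $L^2$ norm as $w_0$. This gives property 2. ∎

### C.3 Proof of Theorem 4

By (6) and Proposition 1, the vector
$$r_t^{-1}(S_{0,t}-s^\star,\ S_{1,t},\dots,S_{K,t})$$
converges stably on $\mathcal E$ to $\varsigma\,(Z_0,\dots,Z_K)$. Here the $Z_a$ are i.i.d. standard normal and independent of $\mathcal F_\infty$, and
$$\varsigma^2=\mathbf 1_{\{\kappa\ge2/3\}}\,\sigma_s^2(z^\star)\langle w_0,w_0\rangle_1+\mathbf 1_{\{\kappa\le2/3\}}\,\omega_s^2(z^\star)\langle w_0,w_0\rangle_2 .$$
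By Theorem 2(b), $\varsigma>0$ almost surely. It therefore cancels in the ratio, and the continuous mapping theorem gives the Student limit.

On $\{s^\star\ge\Delta_t\}$ we have $p_t\ge F_K\big((S_{0,t}-s^\star)/\hat e_t\big)$. The right side is asymptotically uniform on $(0,1)$ under $\mathbb P(\cdot\mid\mathcal E)$, which proves the last claim. ∎
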